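# METRIC REGULARITY UNDER LOSS OF DERIVATIVES: A SHARP NASH–MOSER THEOREM FOR VARIATIONAL INEQUALITIES VIA A RESTRICTED INEXACT NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the generalized equation $y\in f(x)+F(x)$ in a scale of Banach spaces $X_s$, where $F$ is any set-valued mapping with closed graph and Newton's method loses derivatives. The linearized problems are assumed to be metrically regular in the weakest norm only. In one stronger norm, of index $S$, their solutions are assumed to obey an a priori bound involving $S+\ell$ derivatives of the linearization point. No estimate for differences of solutions is required in that norm. The Taylor remainder of $f$ is assumed to be $O(\|h\|_0\|h\|_\sigma^p)$. We prove that if
$$\sqrt S\ \ge\ \sqrt\sigma+\sqrt{\ell/p},$$
and the datum, the starting point and its residual are small, then every sequence generated by a restricted inexact Newton-type method with explicit tolerances converges to a solution. Moreover, $f+F$ is metrically regular relative to small balls of intermediate spaces. The threshold is exact: below it, a strongly monotone variational inequality over a box satisfies the assumptions and has no solution in $X_\sigma$ for certain arbitrarily small data. For translation-invariant problems with solvable and stable linearizations, the a priori bound is automatic if the second derivative of $f$ loses less than one derivative.

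*Mathematics subject classification:* 47J07, 47J20, 49J53, 65J15.

*Key words:* Generalized equation, Restricted inexact Newton-type method, Metric regularity, Loss of derivatives, Nash–Moser theorem, Semilocal convergence.

## 1. Introduction

Given Banach spaces $X$ and $Y$, a differentiable function $f$ from an open subset of $X$ to $Y$, a mapping $F:X\rightrightarrows Y$ with closed graph and a datum $y\in Y$, we look for a solution of
$$y\in f(x)+F(x).\tag{1.1}$$
When $F$ is a normal cone mapping, (1.1) is a variational inequality. The local theory of (1.1) rests on the partial linearizations
$$\mathcal W_z(\cdot):=f(z)+\mathcal Df(z)(\cdot-z)+F(\cdot).\tag{1.2}$$
Their strong regularity passes to $f+F$ by Robinson's theorem [17], and their metric regularity does so by the Lyusternik–Graves theorem [7]. Under metric regularity, Dontchev [4] showed that the Newton iteration $y\in\mathcal W_{x_k}(x_{k+1})$ has a convergent sequence, and Dontchev and Rockafellar [6] treated inexact steps. Rashid [16] studied the inexact method in which each step is at most $\eta$ times as long as the shortest admissible one, with the aim of making every generated sequence converge.

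These results require $f$ to be differentiable in the norms in which $\mathcal W_z$ is regular. This fails if solving the linearized problem does not recover all the derivatives that $f$ uses. For equations, the remedy is the Nash–Moser method [13, 14], refined by Hörmander [10], Baldi and Haus [1], and Ekeland and Séré [9]. It is based on tame estimates in high norms for a linear right inverse of $\mathcal Df(z)$. The set-valued versions [11, 15] extend a theorem of Ekeland [8] in which the estimates do not depend on the base point.

Variational inequalities do not fit this framework. Already the solution mapping $y\mapsto\max\{y,0\}$ of the simplest obstacle problem shows two obstructions. It is bounded in the Hölder space $C^s$ only up to the Lipschitz class, and it is not Lipschitz continuous in $C^s$ for any $s>0$. What one usually has is Lipschitz dependence in a weak norm and an a priori bound in a stronger one [3]. The two-norm approach of Malanowski [12] and of Dontchev and Hager [5] uses such information when no derivatives are lost. The question is how much loss a variational inequality can tolerate.

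We answer this question in a scale of spaces $X_s$, $0\le s\le T$, with $X=X_\sigma$ and $T=S+\ell$. We assume that the Taylor remainder of $f$ is $O(\|h\|_0\|h\|_\sigma^p)$, that $\mathcal W_z$ is metrically regular for the norm $\|\cdot\|_0$, and that the nearby solutions of $y\in\mathcal W_z(u)$ satisfy
$$\|u\|_S\le M\big(1+\|y\|_S+\|z\|_{S+\ell}\big).\tag{1.3}$$
The precise assumptions and the notation are given in Section 2. The method applies the restriction of [16] twice, to the step and to the linearization point. It uses no smoothing operators, and $F$ is never evaluated at a smoothed point.

**Algorithm 1.1. (Restricted inexact Newton-type method under loss of derivatives)**

*Step 1.* Take $\eta\ge1$, positive sequences $\{\rho_k\}$, $\{\varepsilon_k\}$, $\{b_k\}$ and a point $x_0\in X$. Set $k:=0$.

*Step 2.* Let $Z_k:=\{z\in X_T:\|z-x_k\|_0\le\varepsilon_k\}$. Choose $z_k\in Z_k$ with
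$$\|z_k\|_T\le\eta\inf_{z\in Z_k}\|z\|_T+1.$$

*Step 3.* Let
$$\Lambda_k:=\big\{s\in X:\ \mathcal W_{z_k}(x_k+s)\cap\mathbb B(y,\rho_{k+1}/2)\ne\emptyset,\ \ \|x_k+s\|_S\le b_k\big\}.$$
Choose $s_k\in\Lambda_k$ with
$$\|s_k\|_0\le\eta\,d_0(0,\Lambda_k)+\rho_{k+1}.$$

*Step 4.* Set $x_{k+1}:=x_k+s_k$, increase $k$ by one and return to Step 2.

The additive terms in Steps 2 and 3 ensure that a choice exists whenever $Z_k$ and $\Lambda_k$ are nonempty.

Our main result concerns the indices $\alpha\in(\sigma,S)$ with
$$\frac{\sigma}{\alpha}+\frac{\ell}{p\,(S-\alpha)}\le1.\tag{1.4}$$
Suppose that (1.4) holds, that $x_0$ and $y$ are small in Hölder-type norms of index $\alpha$, and that the initial residual is small. Then, with explicit tolerances, every sequence generated by Algorithm 1.1 converges to a solution with the same index of regularity (Theorem 3.1). Versions of the Lyusternik–Graves and Robinson theorems follow, with an arbitrarily small increase of the modulus (Corollary 3.1).

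Conversely, for each $\alpha$ that violates (1.4), this conclusion is false for some variational inequality satisfying the assumptions. An index with (1.4) exists exactly when
$$\sqrt S\ge\sqrt\sigma+\sqrt{\ell/p},\tag{1.5}$$
and without (1.5) even solvability in $X$ can fail (Theorem 4.2). For instance, if $p=1$ and $\sigma=\ell$, a variational inequality tolerates a loss of one quarter of the available regularity $S$, and in general no more.

Three ingredients come from earlier work. Linearization at a smoother point goes back to Nash [14]. Slowly increasing frequencies are used in [1, 10]. The derivation of intermediate regularity from a weak Lipschitz estimate and a strong bound is the principle of nonlinear interpolation [18]. Here this principle is applied along the iteration. Each Newton step pays the full loss in (1.3), but the regularity of the new iterate at a given frequency is read off from a suitable earlier iterate.

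Section 2 states the assumptions and an interpolation lemma. Section 3 contains the convergence analysis. Section 4 gives an application to translation-invariant variational inequalities and proves that (1.4) and (1.5) are necessary. Section 5 summarizes the results and their limits.

## 2. Notations and Preliminary Results

Fix numbers $0<\sigma<S$, $\ell>0$ and $0<p\le1$, and put $T:=S+\ell$. Let $(X_s,\|\cdot\|_s)$, $0\le s\le T$, be Banach spaces such that $X_t$ is continuously embedded in $X_s$ for $s\le t$, and $\|\cdot\|_0\le\|\cdot\|_T$. We set $\|x\|_s=\infty$ for $x\notin X_s$. For $x\in X_0$ and $\lambda\ge1$, define
$$K(\lambda,x):=\inf_{z\in X_T}\big\{\|x-z\|_0+\lambda^{-T}\|z\|_T\big\},\qquad [x]_\alpha:=\sup_{\lambda\ge1}\lambda^\alpha K(\lambda,x).$$
Each $K(\lambda,\cdot)$ is a seminorm, and $K(\lambda,x)\le K(1,x)=\|x\|_0$.

**Definition 2.1.** *The family $(X_s)$ is a scale if there is $A\ge1$ such that, for $0<s<T$,*
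$$K(\lambda,x)\le A\lambda^{-s}\|x\|_s\qquad(x\in X_s,\ \lambda\ge1),\tag{2.1}$$
$$\|x\|_s\le A\|x\|_0^{1-s/T}\|x\|_T^{s/T}\qquad(x\in X_T).\tag{2.2}$$

Throughout, $(X_s)$ is a scale. In the language of [2, Section 3.5], $X_s$ is of class $s/T$ between $X_0$ and $X_T$, and $[\cdot]_\alpha$ is a norm of the interpolation space $(X_0,X_T)_{\alpha/T,\infty}$. Hölder and Sobolev spaces form scales. In the Hölder scale, $[\cdot]_\alpha$ is equivalent to the $C^\alpha$ norm for noninteger $\alpha$.

In the range we need only two Banach spaces $Y_S\subset Y$, with norms $\|\cdot\|\le\|\cdot\|_S$. For $y\in Y$ and $0<\alpha<S$, put
$$[y]_\alpha:=\sup_{\lambda\ge1}\ \lambda^\alpha\inf_{y'\in Y_S}\big\{\|y-y'\|+\lambda^{-S}\|y'\|_S\big\}.$$
Then $\|y\|\le[y]_\alpha$. We write $\mathbb B(y,\rho)$ for a closed ball of $Y$. The distance from a point to a set is denoted by $d$ in $Y$ and by $d_0$ in $X_0$.

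Let $X:=X_\sigma$, $r>0$ and $U:=\{x\in X:\|x\|_\sigma<r\}$. Let $f:U\to Y$ be Fréchet differentiable, and let $F:X\rightrightarrows Y$ have closed graph. With $R(x,z):=f(x)-f(z)-\mathcal Df(z)(x-z)$, we have
$$\mathcal W_z(x)=(f+F)(x)-R(x,z)\qquad(x,z\in U).\tag{2.3}$$
Our assumptions involve constants $L,\kappa>0$, $M\ge1$ and $\nu\in[0,1]$.

**(H1)** $\|R(x,z)\|\le L\|x-z\|_0\|x-z\|_\sigma^p$ for all $x,z\in U$.

**(H2)** For all $z\in U\cap X_T$, $x\in U$, $w\in\mathcal W_z(x)$ and $y\in Y_S$ with $\|w\|<r$ and $\|y\|<r$, there is $u\in X_S$ such that $y\in\mathcal W_z(u)$ and
$$\|u-x\|_0\le\kappa\|y-w\|,\tag{2.4}$$
$$\|u\|_S\le M\big(1+\|y\|_S+\|z\|_S+\|z\|_T\|u-z\|_0^{\nu}\big).\tag{2.5}$$

The next assumption is used only where it is named.

**(H3)** $\|u-u'\|_0\le\kappa\|w-w'\|$ whenever $z\in U\cap X_T$, $w\in\mathcal W_z(u)$ and $w'\in\mathcal W_z(u')$.

**Remark 2.1.** Inequality (2.4) is metric regularity of $\mathcal W_z$ in the weak norm. Taking $w=y$ shows that (2.5) is an a priori bound for all solutions in $U$; Remark 3.1 relaxes this. The basic case is $\nu=0$, where the factor $\|u-z\|_0^\nu$ is read as $1$ and (2.5) is (1.3) up to a change of $M$. The case $\nu=1$ arises in Section 4.1.

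**Definition 2.2.** *An index $\alpha$ is admissible if $\sigma<\alpha<S$ and*
$$\frac\sigma\alpha+\frac{\ell-\nu\alpha}{p\,(S-\alpha)}\le1.\tag{2.6}$$

For $\nu=0$ this is (1.4). The left side is then convex on $(0,S)$, with minimum $(\sqrt\sigma+\sqrt{\ell/p})^2/S$. Hence the admissible indices form a compact interval, which is nonempty exactly when (1.5) holds.

We close this section with a standard interpolation estimate.

**Lemma 2.1.** *Let $\alpha,s\in(0,T)$, $s\neq\alpha$. There is a constant $C$ such that the following holds whenever $\lambda\ge1$, $\delta>0$ and $[h]_\alpha\le\delta$.*

(i) *If $s<\alpha$ and $\|h\|_0\le\delta\lambda^{-\alpha}$, then $\|h\|_s\le C\delta\lambda^{s-\alpha}$. In particular, $\|h\|_s\le C[h]_\alpha$ for all $h\in X_0$.*

(ii) *If $s>\alpha$ and $\|h\|_T\le\delta\lambda^{T-\alpha}$, then $\|h\|_s\le C\delta\lambda^{s-\alpha}$.*

*Proof.* For every integer $j$ choose $u_j\in X_T$ with
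$$\|h-u_j\|_0+(2^j\lambda)^{-T}\|u_j\|_T\le2\delta(2^j\lambda)^{-\alpha}.$$
Since $\|h\|_0\le\delta$, we may take $u_j=0$ when $2^j\lambda<1$. By (2.2),
$$\|u_{j+1}-u_j\|_s\le C'\delta(2^j\lambda)^{s-\alpha}.$$
In case (i) we may take $u_0=0$. We then sum over $j\ge0$ and use that $u_j\to h$ in $X_0$. The last assertion of (i) is the case $\lambda=1$. In case (ii) we may take $u_0=h$, and we sum over $j<0$. $\square$

## 3. Convergence Analysis

In this section (H1) and (H2) hold, and $\alpha$ is admissible. Put
$$\chi:=1+p\Big(1-\frac\sigma\alpha\Big),\qquad \mu:=S-\alpha+\max\{\ell-\nu\alpha,0\},\qquad \zeta:=\frac{\chi\,(S-\alpha)}{\mu}.\tag{3.1}$$
Then $S-\alpha\le\mu\le T-\alpha$. Condition (2.6) says that $\zeta\ge1$, and strict inequality in (2.6) says that $\zeta>1$.

Fix $\eta\ge1$ and $\theta\in(0,\frac12]$. Let $C_0\ge1$ be a constant of Lemma 2.1 that is valid for both $s=\sigma$ and $s=S$. Define
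$$\hat\kappa:=\frac{\eta\kappa(1+\theta)+\theta}{1-\theta},\qquad L_1:=4L(6\eta C_0)^p,\qquad c:=\frac1{20\eta AC_0M}.\tag{3.2}$$
Let $\delta>0$ be any number such that
$$4\delta\le1,\qquad 5\eta C_0\delta<r,\qquad 4\hat\kappa L_1\delta^p\le\theta c^{\chi\alpha/\mu}.\tag{3.3}$$
Given $\{\rho_k\}$, we define two frequencies $\omega_k,\lambda_k$ and the remaining parameters of Algorithm 1.1 by
$$\hat\kappa\rho_k=\frac\delta2\,\omega_k^{-\alpha},\qquad \lambda_k^\mu=c\,\omega_k^{S-\alpha},\qquad \varepsilon_k:=2\delta\lambda_k^{-\alpha},\qquad b_k:=\frac{\delta}{2A}\,\omega_k^{S-\alpha}.\tag{3.4}$$
Note that $b_k=10\eta C_0M\delta\lambda_k^\mu$.

The first lemma controls the linearization point and the Taylor remainder.

**Lemma 3.1.** *Suppose that $\lambda\ge1$ and*
$$[x]_\alpha\le\delta,\qquad \|x-z\|_0\le4\delta\lambda^{-\alpha},\qquad \|z\|_T\le3\eta\delta\lambda^{T-\alpha}.$$
*Then $x,z\in U$ and*
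$$\|z\|_S\le5\eta C_0\delta\lambda^{S-\alpha},\qquad \|R(x,z)\|\le L_1\delta^{1+p}\lambda^{-\chi\alpha}.$$

*Proof.* For $1\le\omega\le\lambda$ we have $K(\omega,z)\le K(\omega,x)+\|x-z\|_0\le5\delta\omega^{-\alpha}$. For $\omega\ge\lambda$ we have $K(\omega,z)\le\omega^{-T}\|z\|_T\le3\eta\delta\omega^{-\alpha}$. Hence $[z]_\alpha\le5\eta\delta$ and $[x-z]_\alpha\le6\eta\delta$.

Lemma 2.1(i) and (3.3) give $x,z\in U$, and Lemma 2.1(ii) gives the bound on $\|z\|_S$. Lemma 2.1(i) also gives $\|x-z\|_\sigma\le6\eta C_0\delta\lambda^{\sigma-\alpha}$. The last assertion follows from (H1), because $\alpha+p(\alpha-\sigma)=\chi\alpha$. $\square$

The second lemma contains the induction common to both convergence theorems.

**Lemma 3.2.** *Suppose that*
$$[x_0]_\alpha\le\delta/2,\qquad (f+F)(x_0)\cap\mathbb B(y,\rho_0)\ne\emptyset,\qquad \|y\|+2\rho_0<r.\tag{3.5}$$
*Suppose also that, for every $k\ge0$,*
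$$\theta\,\omega_k^{-\zeta\alpha}\le\omega_{k+1}^{-\alpha}\le\theta\,\omega_k^{-\alpha},\tag{3.6}$$
*and that there is $y_k\in Y_S$ with*
$$\|y-y_k\|\le\rho_{k+1}/2,\qquad 1+\|y_k\|_S\le\delta\lambda_k^\mu.\tag{3.7}$$
*Then Algorithm 1.1 with the parameters (3.4) can be continued indefinitely, whatever choices are made. Every generated sequence converges, in each $X_s$ with $s<\alpha$, to a solution $x^*$ of (1.1), and*
$$[x^*]_\alpha\le\delta,\qquad \|x_k-x^*\|_0\le\hat\kappa\rho_k\quad(k\ge0).\tag{3.8}$$

*Proof.* By (3.6), $\rho_{k+1}\le\theta\rho_k$ and $\{\omega_k\}$ is increasing. By (3.7), $\delta\lambda_k^\mu\ge1$. Since $\delta,c\le1$ and $S-\alpha\le\mu\le T-\alpha$, it follows that
$$1\le\lambda_k\le\omega_k,\qquad \delta\lambda_k^{T-\alpha}\ge1.$$
Moreover, (3.4), (3.6) and (3.3) give
$$L_1\delta^{1+p}\lambda_k^{-\chi\alpha}=\frac{L_1\delta^{1+p}}{c^{\chi\alpha/\mu}}\,\omega_k^{-\zeta\alpha}\le\frac{2\hat\kappa L_1\delta^p}{\theta c^{\chi\alpha/\mu}}\,\rho_{k+1}\le\frac{\rho_{k+1}}2.\tag{3.9}$$

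We prove by induction that
$$[x_k]_\alpha\le\delta,\qquad (f+F)(x_k)\cap\mathbb B(y,\rho_k)\ne\emptyset,\qquad \|s_j\|_0\le(1-\theta)\hat\kappa\rho_j\quad(j<k).\tag{3.10}$$
For $k=0$ this follows from (3.5). Assume that $x_0,\dots,x_k$ have been generated and that (3.10) holds.

*The linearization point.* Since $[x_k]_\alpha\le\delta$, some $z\in X_T$ satisfies $\|x_k-z\|_0+\lambda_k^{-T}\|z\|_T\le\varepsilon_k$. Thus $Z_k\neq\emptyset$, and every choice in Step 2 obeys
$$\|z_k\|_T\le2\eta\delta\lambda_k^{T-\alpha}+1\le3\eta\delta\lambda_k^{T-\alpha}.\tag{3.11}$$
By Lemma 3.1 and (3.9), we have $x_k,z_k\in U$ and
$$\|z_k\|_S\le5\eta C_0\delta\lambda_k^\mu,\qquad \|R(x_k,z_k)\|\le\rho_{k+1}/2.\tag{3.12}$$

*The Newton step.* By (2.3), (3.10) and (3.12), there is $w\in\mathcal W_{z_k}(x_k)$ with $\|y-w\|\le\rho_k+\rho_{k+1}/2$. By (3.5) and (3.7), both $w$ and $y_k$ have norm less than $r$. So (H2) provides $u$ with $y_k\in\mathcal W_{z_k}(u)$ and
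$$\|u-x_k\|_0\le\kappa(\rho_k+\rho_{k+1})\le\kappa(1+\theta)\rho_k.$$
The right side is at most $\hat\kappa\rho_k\le\delta\lambda_k^{-\alpha}$. Hence $\|u-z_k\|_0\le3\delta\lambda_k^{-\alpha}\le\lambda_k^{-\alpha}$, and (3.11) gives
$$\|z_k\|_T\|u-z_k\|_0^\nu\le3\eta\delta\lambda_k^{T-\alpha-\nu\alpha}\le3\eta\delta\lambda_k^\mu.$$
Inserting this, (3.7) and (3.12) into (2.5), we obtain
$$\|u\|_S\le M(1+5\eta C_0+3\eta)\,\delta\lambda_k^\mu\le b_k.\tag{3.13}$$
Therefore $u-x_k\in\Lambda_k$. Step 3 can thus be carried out, and every choice obeys
$$\|s_k\|_0\le\eta\kappa(1+\theta)\rho_k+\theta\rho_k=(1-\theta)\hat\kappa\rho_k.$$
Summing the step lengths gives
$$\|x_{k+1}-x_j\|_0\le\hat\kappa\rho_j=\frac\delta2\,\omega_j^{-\alpha}\qquad(0\le j\le k).\tag{3.14}$$

*Regularity of the new iterate.* Let $\omega\ge1$. If $\omega\le\omega_0$, then (3.5) and (3.14) give
$$K(\omega,x_{k+1})\le K(\omega,x_0)+\|x_{k+1}-x_0\|_0\le\delta\omega^{-\alpha}.$$
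If $\omega>\omega_0$, let $j$ be the largest index in $\{1,\dots,k+1\}$ with $\omega_{j-1}<\omega$. Then either $j=k+1$ or $\omega\le\omega_j$. In both cases
$$\|x_{k+1}-x_j\|_0\le\frac\delta2\,\omega^{-\alpha}.$$
Step 3 ensures that $\|x_j\|_S\le b_{j-1}$, so (2.1) yields
$$K(\omega,x_j)\le A\omega^{-S}b_{j-1}=\frac\delta2\,\omega^{-S}\omega_{j-1}^{S-\alpha}\le\frac\delta2\,\omega^{-\alpha}.$$
Adding the last two inequalities gives $K(\omega,x_{k+1})\le\delta\omega^{-\alpha}$ again. Hence $[x_{k+1}]_\alpha\le\delta$.

*The new residual.* We have $\|x_{k+1}-z_k\|_0\le\|s_k\|_0+\varepsilon_k\le3\delta\lambda_k^{-\alpha}$. So Lemma 3.1 applies to $x_{k+1}$ and $z_k$, and (3.9) gives $\|R(x_{k+1},z_k)\|\le\rho_{k+1}/2$. Since $s_k\in\Lambda_k$, identity (2.3) shows that $(f+F)(x_{k+1})$ meets $\mathbb B(y,\rho_{k+1})$. The induction is complete.

By (3.14), $\{x_k\}$ converges in $X_0$ to a point $x^*$ with $\|x_k-x^*\|_0\le\hat\kappa\rho_k$. Each $K(\omega,\cdot)$ is continuous on $X_0$, so $[x^*]_\alpha\le\delta$, and therefore $x^*\in U$. For $0<s<\alpha$, Lemma 2.1(i) gives $\|x_k-x^*\|_s\le2C\delta\omega_k^{s-\alpha}\to0$. In particular, $x_k\to x^*$ in $X$.

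Finally, choose $w_k\in(f+F)(x_k)\cap\mathbb B(y,\rho_k)$. The points $w_k-f(x_k)\in F(x_k)$ converge to $y-f(x^*)$. Since the graph of $F$ is closed, $x^*$ solves (1.1). $\square$

### 3.1. Linear Convergence

We first treat data that are no more regular than the solution. An exact Newton step for such data need not lead to a point of $X_S$, so the inexactness in Step 3 is needed.

**Theorem 3.1.** *Assume (H1) and (H2), let $\alpha$ be admissible, and let $\delta$ satisfy (3.3). There is $\gamma>0$ with the following property. Suppose that*
$$[x_0]_\alpha\le\delta/2,\qquad [y]_\alpha\le\gamma,\qquad (f+F)(x_0)\cap\mathbb B(y,\rho_0)\neq\emptyset,\qquad 0<\rho_0\le\gamma.$$
*Take $\rho_k=\theta^k\rho_0$ and the parameters (3.4). Then Algorithm 1.1 can be continued indefinitely, whatever choices are made. Every generated sequence converges, in each $X_s$ with $s<\alpha$, to a solution $x^*$ of (1.1), and*
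$$[x^*]_\alpha\le\delta,\qquad \|x_k-x^*\|_0\le\hat\kappa\,\theta^k\rho_0.$$

*Proof.* Choose $\gamma$ so small that
$$3\gamma<r,\qquad 8\hat\kappa\gamma\le\theta\delta,\qquad 4\gamma\le c\delta,\qquad c\delta\Big(\frac{\delta}{2\hat\kappa\gamma}\Big)^{(S-\alpha)/\alpha}\ge2.$$
The first inequality gives (3.5), and the second gives $\omega_k\ge1$. Since $\omega_{k+1}^{-\alpha}=\theta\omega_k^{-\alpha}$ and $\zeta\ge1$, condition (3.6) holds. This is where admissibility is used.

By the definition of $[y]_\alpha$, there is $y_k\in Y_S$ with
$$\|y-y_k\|+\omega_k^{-S}\|y_k\|_S\le2\gamma\omega_k^{-\alpha}.$$
Hence
$$\|y-y_k\|\le\frac{\theta\delta}{4\hat\kappa}\,\omega_k^{-\alpha}=\frac{\rho_{k+1}}2,\qquad \|y_k\|_S\le\frac{c\delta}2\,\omega_k^{S-\alpha}=\frac{\delta\lambda_k^\mu}2.$$
The last condition on $\gamma$ gives $\delta\lambda_k^\mu\ge2$. Thus (3.7) holds, and Lemma 3.2 applies. $\square$

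Write $\mathcal S_\delta(y)$ for the set of solutions $x$ of (1.1) with $[x]_\alpha\le\delta$. The following corollary extends the Lyusternik–Graves and Robinson theorems to the present setting.

**Corollary 3.1.** *Assume (H1) and (H2), let $\alpha$ be admissible, and let $\kappa'>\kappa$. For every sufficiently small $\delta>0$ there is $\gamma>0$ such that the following holds.*

(i) *If $[x]_\alpha\le\delta/2$, $[y]_\alpha\le\gamma$ and $d(y,(f+F)(x))<\gamma$, then*
$$d_0\big(x,\mathcal S_\delta(y)\big)\le\kappa'\,d\big(y,(f+F)(x)\big).$$

(ii) *If $0\in f(0)+F(0)$, then $\mathcal S_\delta(y)\ne\emptyset$ whenever $[y]_\alpha\le\gamma$.*

(iii) *If (H3) holds, then $\|x-x'\|_0\le\kappa'\|y-y'\|$ for all $x\in\mathcal S_\delta(y)$ and $x'\in\mathcal S_\delta(y')$. In particular, $\mathcal S_\delta(y)$ contains at most one point.*

*Proof.* Take $\eta=1$, and take $\theta$ so small that $\hat\kappa\le\kappa'$. For (i), apply Theorem 3.1 with $x_0=x$ and let $\rho_0$ decrease to $d(y,(f+F)(x))$. For (ii), apply it with $x_0=0$ and $\rho_0=\gamma$.

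For (iii), let $x\ne x'$ and define $\lambda\ge1$ by $\|x-x'\|_0=2\delta\lambda^{-\alpha}$. Choose $z\in X_T$ with $\|x-z\|_0+\lambda^{-T}\|z\|_T\le2\delta\lambda^{-\alpha}$. Lemma 3.1 applies to both pairs $(x,z)$ and $(x',z)$. By (2.3), (H3) and $\chi\ge1$,
$$\|x-x'\|_0\le\kappa\big(\|y-y'\|+2L_1\delta^{1+p}\lambda^{-\alpha}\big)=\kappa\|y-y'\|+\kappa L_1\delta^p\|x-x'\|_0.$$
The assertion follows when $\kappa L_1\delta^p\le1-\kappa/\kappa'$. $\square$

### 3.2. Superlinear Convergence

If the datum lies in $Y_S$ and (2.6) is strict, the tolerances may decrease faster.

**Theorem 3.2.** *Assume (H1) and (H2), let $\alpha$ be admissible with strict inequality in (2.6), and let $\delta$ satisfy (3.3). Let $y\in Y_S$, and suppose that $x_0$ and $\rho_0>0$ satisfy (3.5) and*
$$1+\|y\|_S\le c\delta\Big(\frac{\delta}{2\hat\kappa\rho_0}\Big)^{(S-\alpha)/\alpha}.\tag{3.15}$$
*Take $\rho_{k+1}=\theta(2\hat\kappa/\delta)^{\zeta-1}\rho_k^\zeta$ and the parameters (3.4). Then the conclusions of Lemma 3.2 hold. In particular, every generated sequence converges in $X_0$ with R-order at least $\zeta>1$.*

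*Proof.* The recursion for $\rho_k$ means that $\omega_{k+1}^{-\alpha}=\theta\omega_k^{-\zeta\alpha}$. Inequality (3.15) means that $1+\|y\|_S\le\delta\lambda_0^\mu$, and it implies $\omega_0\ge1$. Hence (3.6) holds by induction, and (3.7) holds with $y_k=y$. $\square$

As $\sigma$ and $\ell$ tend to zero, $\zeta$ tends to the classical order $1+p$.

**Remark 3.1.** Suppose that (H2) holds only for $x\in U\cap X_S$, and with the additional term $M\|x\|_S$ on the right of (2.5). This allows the linearized problems to have irregular solutions as well. Lemma 3.2 remains true if, in addition,
$$\|x_0\|_S\le\delta\lambda_0^\mu\qquad\text{and}\qquad\theta^{(S-\alpha)/\alpha}\le2Ac.$$
Indeed, for $k\ge1$ we then have $\|x_k\|_S\le b_{k-1}\le\delta\lambda_k^\mu$. The bracket in (3.13) becomes $2+5\eta C_0+3\eta\le10\eta C_0$, and nothing else changes.

## 4. Application and Sharpness

We first show that symmetry can supply the a priori bound. We then prove that, for $\nu=0$, the range of admissible indices cannot be enlarged.

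### 4.1. Application to Variational Inequality

Let $(\tau_t)_{t\in\mathbb R^n}$ act on $X_0$ and on $Y$ as a strongly continuous group of linear isometries. The model is translation on $C(\mathbb T^n)$ or $L^2(\mathbb T^n)$. For $0<s<2$, let $X_s$ consist of those $x$ whose orbit $t\mapsto\tau_tx$ lies in the Hölder space $C^s(\mathbb R^n;X_0)$, with the norm of that space. Here $C^1$ is read as the Lipschitz class. Define $Y_s$ in the same way.

Let $0<\sigma<1$, $S=1$ and $T=1+\sigma$. We use the following standard properties of Hölder norms; see [10, Appendix A] for the scalar case, whose proofs carry over. The spaces $X_s$ form a scale, and the interpolation inequality holds between any three indices. For $0<\alpha<1$, $[\cdot]_\alpha$ is equivalent to the norm of $X_\alpha$ or $Y_\alpha$, respectively. Finally,
$$\|\tau_tz-z\|_s\le C|t|\,\|z\|_{1+s}\qquad(s=0,\sigma).\tag{4.1}$$

**Theorem 4.1.** *In this setting, suppose that $f$ and $F$ commute with every $\tau_t$, and that $f$ is of class $C^2$ with*
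$$\|\mathcal D^2f(z)(h,h')\|\le L\big(\|h\|_0\|h'\|_\sigma+\|h\|_\sigma\|h'\|_0\big)\qquad(z\in U,\ h,h'\in X).\tag{4.2}$$
*Suppose that (H3) holds, and that $y\in\mathcal W_z(u)$ has a solution $u\in X$ for all $z\in U\cap X_T$ and all $y\in Y_1$ with $\|y\|<r$.*

*Then (H1) and (H2) hold with $p=\nu=1$ and $\ell=\sigma$, and every $\alpha\in(\sigma,1)$ is admissible. In particular, if $0\in f(0)+F(0)$, then (1.1) has a unique small solution in $X_\alpha$ for every sufficiently small $y\in Y_\alpha$.*

*Proof.* Taylor's formula and (4.2) give (H1). Let $z,x,w,y$ be as in (H2), and let $y\in\mathcal W_z(u)$. By (H3), inequality (2.4) holds, and so $\|u\|_0$ is bounded by a constant. We prove (2.5) by the method of difference quotients.

Put $z'=\tau_tz$ and $z_\vartheta=z+\vartheta(z'-z)$. By invariance, $\tau_ty\in\mathcal W_{z'}(\tau_tu)$. Differentiating $f(z_\vartheta)+\mathcal Df(z_\vartheta)(u-z_\vartheta)$ with respect to $\vartheta$ shows that
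$$y+e\in\mathcal W_{z'}(u),\qquad\text{where}\quad e:=\int_0^1\mathcal D^2f(z_\vartheta)(z'-z,\,u-z_\vartheta)\,d\vartheta.$$
Hence (H3), (4.1) and (4.2) give
$$\|\tau_tu-u\|_0\le C|t|\big(\|y\|_1+\|z\|_1\|u-z\|_\sigma+\|z\|_T\|u-z\|_0\big)+O(|t|^2).$$
The last term can be dropped, because $\|\tau_tu-u\|_0\le j\,\|\tau_{t/j}u-u\|_0$ for every integer $j\ge1$. Thus $u\in X_1$ and
$$\|u\|_1\le C\big(1+\|y\|_1+\|z\|_1\|u-z\|_\sigma+\|z\|_T\|u-z\|_0\big).\tag{4.3}$$
By interpolation,
$$\|z\|_1\le C\|z\|_\sigma^{\sigma}\|z\|_T^{1-\sigma},\qquad \|u-z\|_\sigma\le C\|u-z\|_0^{1-\sigma}\|u-z\|_1^\sigma.$$
Since $\|z\|_\sigma<r$, Young's inequality gives, for every $\epsilon>0$,
$$\|z\|_1\|u-z\|_\sigma\le\epsilon\big(\|u\|_1+\|z\|_1\big)+C_\epsilon\|z\|_T\|u-z\|_0.$$
For small $\epsilon$, the term with $\|u\|_1$ is absorbed by the left side of (4.3). This proves (2.5) with $\nu=1$.

For $\alpha\in(\sigma,1)$ we have $\ell-\nu\alpha<0$, so $\alpha$ is admissible. The last assertion follows from Corollary 3.1(ii) and (iii). $\square$

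**Example 4.1.** Let $X_0=Y=C(\mathbb T^n)$ and $0<2a<\sigma<1$. Let $g\in C^2(\mathbb R)$ be nondecreasing, with $g(0)=g'(0)=0$. Consider the degenerate obstacle problem
$$\min\{x,\ x+g(\mathcal Ax)-y\}=0,\qquad \mathcal Ax(\xi):=\int_{\mathbb R^n}\frac{x(\xi)-x(\xi+t)}{|t|^{n+a}}\,dt.$$
This is (1.1) with $f(x)=x+g(\mathcal Ax)$, where $F(x)=\{v\in Y:v\le0,\ vx=0\}$ for $x\ge0$ and $F(x)=\emptyset$ otherwise. At $z=0$ the linearized problem is solved by $\max\{y,0\}$, which recovers none of the derivatives used by $f$. We check the assumptions of Theorem 4.1.

Since $\|\mathcal Ah\|_0\le C\|h\|_{\sigma/2}\le C'\|h\|_0^{1/2}\|h\|_\sigma^{1/2}$, condition (4.2) holds. The linearized problem is
$$\min\{u,\ u+m\,\mathcal Au-q\}=0,\qquad m:=g'(\mathcal Az)\ge0,\quad q:=y-g(\mathcal Az)+m\,\mathcal Az.$$
Let $u,u'$ be solutions for $q,q'$. At a positive maximum of $u-u'$ we have $u>0$ and $\mathcal A(u-u')\ge0$, so $u-u'\le q-q'$ there. Hence (H3) holds with $\kappa=1$.

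For $z\in X_T$ and $y\in Y_1$, the functions $m$ and $q$ are Lipschitz. Restricting the integral to $|t|>\epsilon$ replaces $\mathcal A$ by $\mathcal A_\epsilon=c_\epsilon(I-P_\epsilon)$, where $c_\epsilon>0$ and $P_\epsilon$ is an averaging operator. The truncated problem is the fixed point equation of the contraction
$$u\mapsto\max\Big\{0,\ \frac{q+c_\epsilon mP_\epsilon u}{1+c_\epsilon m}\Big\}.$$
Let $u_\epsilon$ be its solution. Comparing $u_\epsilon$ with $0$ and with its own translates, as above, gives
$$\|u_\epsilon\|_0\le\|q\|_0,\qquad \operatorname{Lip}u_\epsilon\le\operatorname{Lip}q+\operatorname{Lip}m\cdot\|\mathcal A_\epsilon u_\epsilon\|_0.$$
Since $\|\mathcal A_\epsilon u_\epsilon\|_0\le C\|u_\epsilon\|_0^{1-\sigma}\|u_\epsilon\|_1^\sigma$, the family $\{u_\epsilon\}$ is bounded in $X_1$. Along a sequence $\epsilon\to0$ it converges in $X_\sigma$ to a solution of the linearized problem. Thus Theorem 4.1 applies.

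This particular problem could also be solved by a nonlinear comparison argument. It shows that our assumptions hold for a pointwise constraint, where the tame estimates for increments fail.

### 4.2. Sharpness of the Threshold

In this subsection $\nu=0$, so admissibility means (1.4).

**Theorem 4.2.** *Let $\sigma\le\alpha\le\beta\le S$, and suppose that $[\alpha,\beta]$ contains no admissible index. Then there are a scale of weighted spaces of square-summable sequences $X_s=Y_s$, with $Y=Y_0$, a box $Q\subset X_0$ and a strongly monotone Lipschitz mapping $f:X_0\to X_0$ with $f(0)=0$ and $0\in Q$, such that the following holds.*

(i) *The restrictions to $X=X_\sigma$ of $f$ and of the normal cone mapping $F=N_Q$ satisfy (H1), (H2) and (H3) for every $r>0$.*

(ii) *There are data $y$, arbitrarily small in $Y_\beta$, for which (1.1) has no solution in $X_\alpha$.*

*Proof.* For $\sigma\le s<T$ put $\chi(s)=1+p(1-\sigma/s)$, and define $\Phi(s)\in(0,S)$ by
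$$\chi(s)\Big(\frac S{\Phi(s)}-1\Big)=\frac Ts-1.\tag{4.4}$$
The function $\Phi$ is continuous. We have $\Phi(s)<s$ exactly when $\chi(s)(S-s)<T-s$, that is, exactly when $s$ is not admissible. Hence there is $\beta_0\in(\beta,T)$ such that $s-\Phi(s)$ has a positive lower bound on $[\alpha,\beta_0]$.

Put $\beta_i=\Phi(\beta_{i-1})$, and stop at the first index $n$ with $\beta_n\le\alpha$. Then $n\ge1$ is finite, and $\chi(\beta_i)>1$ for $i<n$.

*The spaces.* For integers $0\le i\le n$ and $j\ge1$ define
$$e_{0,j}:=2^{-j},\qquad e_{i,j}:=e_{i-1,j}^{\ \chi(\beta_{i-1})}\quad(i\ge1),\qquad \lambda_{i,j}:=e_{i,j}^{-1/\beta_i}\ge1.$$
The definition of $\chi$ and (4.4) give, for $i\ge1$,
$$e_{i,j}=\lambda_{i-1,j}^{p\sigma}\,e_{i-1,j}^{1+p},\qquad \lambda_{i,j}^S\,e_{i,j}=\lambda_{i-1,j}^T\,e_{i-1,j}.\tag{4.5}$$
Fix a smooth function $\phi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Since $e_{i,j}/e_{i-1,j}\to0$ as $j\to\infty$, there is $j_0$ such that
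$$\|\phi'\|_\infty\,\frac{e_{i,j}}{e_{i-1,j}}\le\frac12\qquad(1\le i\le n,\ j\ge j_0).\tag{4.6}$$
Let $X_s=Y_s$ be the space of real families $x=(x_{i,j})_{0\le i\le n,\ j\ge j_0}$ with
$$\|x\|_s^2:=\sum_{i,j}\lambda_{i,j}^{2s}x_{i,j}^2<\infty.$$
Truncation to the indices with $\lambda_{i,j}\le\lambda$ gives (2.1), and Hölder's inequality gives (2.2).

*The variational inequality.* Let $Q:=\{x\in X_0:0\le x_{i,j}\le e_{i,j}\text{ for all }i,j\}$, and let $f(x):=x-G(x)$, where
$$G(x)_{0,j}:=0,\qquad G(x)_{i,j}:=e_{i,j}\,\phi\Big(\frac{x_{i-1,j}}{e_{i-1,j}}\Big)\quad(i\ge1).$$
Let $G'(z)$ be the coordinatewise derivative of $G$ at $z$. By (4.6), both $G$ and $G'(z)$ are Lipschitz on $X_0$ with constant $\frac12$. So $f$ and its linearizations are Lipschitz and strongly monotone with constant $\frac12$. Consequently, (1.1) and each linearized inequality have exactly one solution in $X_0$ for every $y\in Y$, and (H3) holds with $\kappa=2$.

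*Verification of (H1).* Let $h=x-z$. Since $\phi'$ and $\phi''$ are bounded, the Taylor remainder of $\phi$ for an increment $t$ is at most $C\min\{|t|,t^2\}\le C|t|^{1+p}$. The first identity in (4.5) then gives
$$|R(x,z)_{i,j}|\le C\,|h_{i-1,j}|\,\big(\lambda_{i-1,j}^\sigma|h_{i-1,j}|\big)^p\le C\,|h_{i-1,j}|\,\|h\|_\sigma^p\qquad(i\ge1),$$
while $R(x,z)_{0,j}=0$. This proves the Fréchet differentiability of $f:X\to Y$ and (H1).

*Verification of (H2).* Let $z\in X_T$ and $y\in Y_S$, and let $u\in Q$ solve the linearized inequality. Then $u$ is the projection of $y+G(z)+G'(z)(u-z)$ onto $Q$, and this projection acts coordinatewise.

If $i=0$ or $z_{i-1,j}\le e_{i-1,j}/2$, the terms containing $G$ vanish in the coordinate $(i,j)$, and so $|u_{i,j}|\le|y_{i,j}|$. Otherwise, the constraint $u\in Q$ and the second identity in (4.5) give
$$\lambda_{i,j}^S|u_{i,j}|\le\lambda_{i,j}^Se_{i,j}=\lambda_{i-1,j}^Te_{i-1,j}\le2\lambda_{i-1,j}^T|z_{i-1,j}|.$$
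Hence $\|u\|_S\le\|y\|_S+2\|z\|_T$. Together with (H3), this proves (H2).

*The data.* For $J\ge j_0$, let $y^J_{0,j}:=e_{0,j}$ for $j\ge J$, and let all other coordinates of $y^J$ vanish. Then
$$\|y^J\|_\beta^2=\sum_{j\ge J}4^{-j(1-\beta/\beta_0)}\to0\qquad(J\to\infty).$$
Define $x\in Q$ by $x_{i,j}:=e_{i,j}$ for $j\ge J$ and $x_{i,j}:=0$ for $j<J$. Then $f(x)=y^J$, so $x$ is the only solution of (1.1) in $X_0$. Since $\beta_n\le\alpha$,
$$\|x\|_\alpha^2\ge\sum_{j\ge J}\lambda_{n,j}^{2(\alpha-\beta_n)}=\infty.$$
This proves (ii). $\square$

**Corollary 4.1.** *Fix $\sigma,S,\ell,p$. Consider all problems (1.1), over all scales, that satisfy $0\in f(0)+F(0)$, (H1), and (H2) with $\nu=0$.*

(i) *Every such problem has a solution in $X$ for all sufficiently small $y\in Y_S$ if and only if (1.5) holds.*

(ii) *Let $\sigma<\alpha<S$. Every such problem has a solution with $[x]_\alpha<\infty$ whenever $[y]_\alpha$ is sufficiently small if and only if (1.4) holds.*

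*Proof.* Sufficiency follows in both cases from Corollary 3.1(ii), since $[y]_\alpha\le\|y\|_S$. If (1.5) fails, no index is admissible, and we apply Theorem 4.2 to the interval $[\sigma,S]$.

If (1.4) fails at $\alpha$, it fails on some interval $[\alpha',\alpha]$ with $\sigma<\alpha'<\alpha$. Theorem 4.2 gives data that are arbitrarily small in $Y_\alpha$, and hence for $[\cdot]_\alpha$, with no solution in $X_{\alpha'}$. By Lemma 2.1(i), no solution has $[x]_\alpha<\infty$. $\square$

**Remark 4.1.** In the proof of Theorem 4.2, the a priori bound comes from the constraint $u\in Q$, and it says nothing about increments of solutions. For an equation, linearity turns a bound on solutions into a bound on increments. Accordingly, the theorem of Ekeland and Séré [9] needs no modulus of continuity for $\mathcal Df$, whereas the regularity $S$ required by (1.5) tends to infinity as $p\to0$.

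## 5. Concluding Remarks

We have proved a Nash–Moser theorem for generalized equations whose set-valued part is only required to have closed graph. It needs a Taylor estimate for $f$, metric regularity of the linearizations in a weak norm, and one a priori bound with loss in a strong norm. For admissible indices and small data, every sequence of the restricted inexact Newton-type method with the tolerances (3.4) converges. The convergence is R-linear for data with the regularity of the solution. It can be made R-superlinear for data in $Y_S$ when (2.6) is strict.

For the plain a priori bound ($\nu=0$), both the solvability threshold (1.5) and the regularity range (1.4) are exact, endpoints included. We have not proved that (2.6) is necessary for $\nu>0$, or that the order $\zeta$ is optimal. The counterexamples live in sequence spaces, so a particular obstacle problem with more structure may tolerate a larger loss, as Theorem 4.1 illustrates.
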